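# Flow Matching Is More Accurate Than the Batch Optimal Transport Plan It Is Trained On

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching with minibatch optimal transport is trained on a coupling, the expected batch plan $\overline\pi_k$, but it generates samples with a map, the endpoint of an ODE. We ask whether the map inherits the errors of the coupling, and show that it does not. For a Gaussian source and any finitely supported target, $\overline\pi_k$ sends a mass of order $k^{-1/2}$ to wrong atoms and has an excess transport cost of order $k^{-1}$. For the map, these errors fall to $O(k^{-1})$ and $O(k^{-3/2})$. Both exponents are exact as soon as three optimal cells meet at a point and their atoms do not form an equilateral triangle. The flow cancels the leading error along the facets of the Laguerre diagram, and we compute the signed mass that survives at its junctions. The upper bounds follow from a nonasymptotic result on randomly perturbed Laguerre diagrams, which also gives exact rates for entropic couplings.

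## 1 Introduction

Flow matching (FM) turns a coupling between a noise distribution $\mu$ and a data distribution $\nu$ into an ODE that carries one to the other (Lipman et al., 2023; Liu et al., 2023). A common way to build the coupling is to solve optimal transport (OT) on random batches of size $k$ (Fatras et al., 2020; Pooladian et al., 2023; Tong et al., 2024). Boïté et al. (2026) studied the law $\overline\pi_k$ of a pair produced in this way. For Gaussian $\mu$ and finitely supported $\nu$, they proved that its flow is well posed and has a terminal map $\phi_k$. They bounded the excess cost of $\phi_k$ by $O(k^{-1})$, and the mass on which it differs from the OT map by $O(k^{-1/2})$. Jeon (2026) then found the exact asymptotics of the Wasserstein distance between $\overline\pi_k$ and the OT plan.

The known bounds on $\phi_k$ are borrowed from the plan, through the fact that rectification cannot increase transport cost. For the plan they are optimal. A generative model, however, only uses the map. *Does the flow reproduce the errors of its training coupling, or does it correct them?* Rectification need not lead to OT (Hertrich et al., 2025), and FM cells can look very different from Laguerre cells (Pierret et al., 2026). We show that the flow nevertheless removes the whole leading error of $\overline\pi_k$.

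| | Misassigned mass | Excess cost |
|---|---|---|
| Plan $\overline\pi_k$ | $\Theta(k^{-1/2})$ | $\Theta(k^{-1})$ |
| Map $\phi_k$, Boïté et al. (2026) | $O(k^{-1/2})$ | $O(k^{-1})$ |
| Map $\phi_k$, this paper | $O(k^{-1})$, sharp | $O(k^{-3/2})$, sharp |

**Contributions.**

1. In Section 3, we consider couplings obtained by perturbing the optimal Laguerre weights by a random amount $R$. The two errors of such a coupling have orders $\mathbb ER$ and $\mathbb ER^2$. We prove that those of its terminal map are $O(\mathbb ER^2)$ and $O(\mathbb ER^3)$, with no assumption on the position of the atoms.
2. We then locate the remaining error. Away from the junctions of the diagram, the FM cells are explicit polyhedra up to a negligible mass. At a junction of three cells, the flow leaves a signed mass given by a cotangent formula.
3. In Section 4, we show that $\overline\pi_k$ and the entropic plan belong to this class. We prove matching lower bounds for both, under a condition that holds for almost every dataset in dimension $d\geq3$.

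## 2 Background on semidiscrete transport and flow matching

Throughout, $\mu=\mathcal N(0,I_d)$ has density $\varphi$, and $\nu=\sum_{j=1}^Mq_j\delta_{v_j}$ has distinct atoms and positive weights. We assume $M\geq3$, since the flow is exactly optimal for two atoms. We write $\varphi_1$ and $\Phi$ for the standard normal density and distribution function on $\mathbb R$. The constants $c,C>0$ may change from line to line. They depend only on $\nu$ and on any fixed exponent or test function in the statement.

### 2.1 Reminders on Laguerre cells

Given weights $\lambda$, the Laguerre cell $C_j(\lambda)$ is the closed set where $j$ maximizes $\langle x,v_j\rangle+\lambda_j$. There is $\lambda^\star\in\mathbb R^M$, unique up to an additive constant, whose cells $C_j^\star$ have masses $q_j$. The OT map $T^\star$ equals $v_j$ on $C_j^\star$. For $i\neq j$, set

$$L_{ij}=\|v_j-v_i\|,\qquad n_{ij}=\frac{v_j-v_i}{L_{ij}},\qquad b_{ij}=\frac{\lambda_i^\star-\lambda_j^\star}{L_{ij}},$$

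so that $C_i^\star=\{x:\langle x,n_{ij}\rangle\leq b_{ij}\text{ for all }j\neq i\}$. The Gaussian areas of the facets define a graph Laplacian $H$:

$$\gamma_{ij}=\int_{C_i^\star\cap C_j^\star}\varphi\,d\mathcal H^{d-1},\qquad (Hz)_j=\sum_{i\neq j}\frac{\gamma_{ij}}{L_{ij}}(z_j-z_i).$$

Let $S_j(x)=\langle x,v_j\rangle+\lambda_j^\star$, and call $\Delta_j=\max_iS_i-S_j$ the *slack* of label $j$. We write $\Delta_Y$ for $\Delta_j$ when $Y=v_j$. Let $g(x)$ be the third smallest of $\Delta_1(x),\dots,\Delta_M(x)$. This Lipschitz function vanishes exactly on the *junctions*, where at least three cells meet. A *triple point* is a point that lies in exactly three optimal cells.

For $(X,Y)\sim\pi\in\Pi(\mu,\nu)$, we measure the two errors

$$\operatorname{Mis}(\pi)=\mathbb P(Y\neq T^\star(X)),\qquad \operatorname{Exc}(\pi)=\mathbb E\|X-Y\|^2-W_2^2(\mu,\nu)=2\,\mathbb E\Delta_Y(X).$$

For a transport map, the same notation refers to the coupling carried by its graph.

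### 2.2 Reminders on flow matching

Let $a_j(x)=\mathbb P(Y=v_j\mid X=x)$, and suppose that these functions are positive and locally Lipschitz. The FM flow $\phi_t$ follows the velocity $\mathbb E[Y-X\mid(1-t)X+tY=\cdot\,]$. In the variables $s=t/(1-t)$ and $W_s=\phi_t(X)/(1-t)$, it solves

$$\dot W_s=m(s,W_s),\qquad W_0=X,\qquad m=\frac{\sum_j\rho_jv_j}{\sum_j\rho_j},\qquad \rho_j(s,w)=(\varphi a_j)(w-sv_j).\tag{1}$$

Here $m(s,w)=\mathbb E[Y\mid X+sY=w]$ is bounded and locally Lipschitz. Hence the flow is global, and $W_s$ has the same law as $X+sY$ (Ambrosio et al., 2005, Proposition 8.1.8).

The path $t\mapsto\phi_t(X)$ has expected length at most $\mathbb E\|Y-X\|$, so it converges almost surely. Its limit $\phi(X)=\lim_{s\to\infty}W_s/s$ has law $\nu$. We call $\phi$ the *terminal map* and $\Gamma_j=\phi^{-1}(v_j)$ the *FM cells*.

## 3 Random Laguerre couplings: rates and geometry of the flow

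### 3.1 Definition of random Laguerre couplings

**Definition 1 (Random Laguerre coupling).** A coupling $\pi\in\Pi(\mu,\nu)$ is a *random Laguerre coupling* if its assignment probabilities are positive, locally Lipschitz, and of the form

$$a_j(x)=\mathbb P(x\in C_j(\Lambda))$$

for a random vector $\Lambda\in[-\infty,\infty)^M$ with at least one finite entry. Its *amplitude* is

$$R=\min\Big\{1,\ \max_j(\Lambda_j-\lambda_j^\star)-\min_j(\Lambda_j-\lambda_j^\star)\Big\}.$$

To sample from $\pi$, draw $X$ and $\Lambda$ independently and let $Y$ be the atom whose cell contains $X$. This is a random utility model in the sense of McFadden (1974), with the constraint that the shares equal $q$.

The position of the random facet between $i$ and $j$ is $\tau_{ij}=(\Lambda_i-\Lambda_j)/L_{ij}$ on $\{R<1\}$. On $\{R=1\}$ we set $\tau_{ij}=b_{ij}$. The *width* of this facet is $\sigma_{ij}=(\mathbb E(\tau_{ij}-b_{ij})^2)^{1/2}$.

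### 3.2 Rates for the terminal map

**Proposition 2 (The flow gains one order).** *Let $\pi$ be a random Laguerre coupling with terminal map $\phi$.*

1. *(Coupling)* $\ c\,\mathbb ER\leq\operatorname{Mis}(\pi)\leq C\,\mathbb ER$ *and* $c\,\mathbb ER^2\leq\operatorname{Exc}(\pi)\leq C\,\mathbb ER^2$.
2. *(Terminal map)* $\ \operatorname{Mis}(\phi)\leq C\,\mathbb ER^2$ *and* $\operatorname{Exc}(\phi)\leq C\,\mathbb ER^3$.

Near a facet only two atoms compete, so the flow is essentially one-dimensional there. It sorts the points along the normal and replaces the random facet by its average position. The marginal constraint forces this average to be correct to first order.

The difficulty is to control the flow near junctions, where it has no closed form. In Appendix A we do this without any Lipschitz bound on the velocity. We enclose each cell in a moving polyhedron, and choose its walls so that the flux through them cancels unless a third atom takes part.

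### 3.3 Shape of the flow matching cells

Define

$$\beta_{ij}^0=\Phi^{-1}\big(\mathbb E\Phi(\tau_{ij})\big),\qquad \theta=\max_{i\neq j}|\beta_{ij}^0-b_{ij}|,\qquad P_i=\{x:\langle x,n_{ij}\rangle\leq\beta_{ij}^0\text{ for all }j\neq i\}.$$

**Proposition 3 (FM cells are polyhedral away from junctions).** *We have $\theta\leq C\,\mathbb ER^2$. For every $p\geq0$ and every $i$,*

$$\int_{\Gamma_i\triangle P_i}\min(g,1)^p\,d\mu\leq C\,\mathbb ER^{p+2}.$$

The first-order bias of the weights cancels by the marginal constraint. Jeon (2026, Lemma 11) used this argument for batch OT, with a logarithmic loss.

### 3.4 Mass left at a triple point

Let $x_0$ be a triple point with labels $1,2,3$. The three atoms form a nondegenerate triangle (Lemma 8), with angles $\alpha_1,\alpha_2,\alpha_3$. Let $\mathcal J=\{S_1=S_2=S_3\}$, an affine space of dimension $d-2$. Define

$$\kappa_1=\tfrac12\big[(\sigma_{12}^2-\sigma_{23}^2)\cot\alpha_2+(\sigma_{13}^2-\sigma_{23}^2)\cot\alpha_3\big],$$

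and define $\kappa_2,\kappa_3$ by permuting the indices.

**Proposition 4 (Cotangent formula).** *There is a neighborhood $U$ of $x_0$, depending only on $\nu$, such that for all $\chi\in C_c^\infty(U)$ and $j\leq3$,*

$$\Big|\int\chi\,(\mathbf 1_{\Gamma_j}-\mathbf 1_{P_j})\,d\mu-\kappa_j\int_{\mathcal J}\chi\varphi\,d\mathcal H^{d-2}\Big|\leq C\,\mathbb ER^3.$$

*The $\kappa_j$ sum to zero. They all vanish if and only if $\sigma_{12}=\sigma_{13}=\sigma_{23}$.*

Geometrically, $\kappa_j$ is the rate at which the angle $\alpha_j$ decreases when each squared side $L_{i\ell}^2$ is multiplied by $1+t\sigma_{i\ell}^2$. The flow therefore leaves a net mass at the junction exactly when this deformation changes the shape of the triangle to first order.

## 4 Consequences for batch and entropic optimal transport

### 4.1 The expected batch plan as a random Laguerre coupling

To sample from $\overline\pi_k$, match $k$ independent draws from $\mu$ optimally to $k$ independent draws from $\nu$, and keep a uniformly chosen pair. Freezing everything except one source point gives the following representation.

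**Lemma 5.** *For $k\geq2$, $\overline\pi_k$ is a random Laguerre coupling. As $k\to\infty$, we have $\mathbb ER^p\asymp k^{-p/2}$ for every $p>0$. Moreover,*

$$\big(\sqrt k\,(\tau_{ij}-b_{ij})\big)_{i\neq j}\Longrightarrow\Big(\frac{Z_i-Z_j}{L_{ij}}\Big)_{i\neq j},\qquad Z\sim\mathcal N\big(0,\;2H^+(\operatorname{diag}q-qq^\top)H^+\big),$$

*with convergence of moments. In particular, $\sqrt k\,\sigma_{ij}$ has a limit $\overline\sigma_{ij}>0$.*

Central limit theorems for semidiscrete dual weights are due to del Barrio et al. (2024) and Sadhu et al. (2023). The covariance above appears in Jeon (2026). We need the statement for weights that are exactly independent of the point being matched, and prove it in Appendix B.1.

### 4.2 Exact rates in the batch size

We call a triple point *equilateral* if its three atoms form an equilateral triangle.

**Proposition 6 (Exact rates for batch OT flows).** *Let $\phi_k$ be the terminal map of $\overline\pi_k$. As $k\to\infty$:*

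1. $\operatorname{Mis}(\overline\pi_k)\asymp k^{-1/2}$ *and* $\operatorname{Exc}(\overline\pi_k)\asymp k^{-1}$.
2. $\operatorname{Mis}(\phi_k)=O(k^{-1})$ *and* $\operatorname{Exc}(\phi_k)=O(k^{-3/2})$.
3. *If the optimal diagram has a non-equilateral triple point, then* $\operatorname{Mis}(\phi_k)\asymp k^{-1}$ *and* $\operatorname{Exc}(\phi_k)\asymp k^{-3/2}$.

The hypothesis in part 3 is generic. Suppose that the atoms are not collinear and that no three form an equilateral triangle. Then it holds for almost every $q$. It holds for every $q$ if, in addition, no four atoms are coplanar. It therefore covers uniform weights on almost every dataset in dimension $d\geq3$.

Some hypothesis is necessary. We have $\phi_k=T^\star$ when the atoms are collinear, and when $\nu$ is uniform on the vertices of an equilateral triangle. Appendix B.4 verifies these remarks.

Displaced facets produce an excess cost that is quadratic in the misassigned mass. This is the case for $\overline\pi_k$, and for the four-atom FM model analyzed by Han and Lee (2026). For $\phi_k$, the exponent is $3/2$ instead, because the cost comes from neighborhoods of size $k^{-1/2}$ around sets of codimension two.

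### 4.3 Entropic couplings

Let $\pi^\varepsilon$ be the entropic plan for the cost $\frac12\|x-y\|^2$ and regularization $\varepsilon$. Mousavi-Hosseini et al. (2026) train FM models on such semidiscrete plans. Its two errors have orders $\varepsilon$ and $\varepsilon^2$; see Altschuler et al. (2022) for the exact constant in the cost.

**Corollary 7 (Exact rates for entropic flows).** *As $\varepsilon\to0$, the terminal map $\phi^\varepsilon$ of $\pi^\varepsilon$ satisfies $\operatorname{Mis}(\phi^\varepsilon)=O(\varepsilon^2)$ and $\operatorname{Exc}(\phi^\varepsilon)=O(\varepsilon^3)$. Both orders are exact if there is a non-equilateral triple point.*

Sadhu et al. (2024) found a related cancellation for the barycentric projection of $\pi^\varepsilon$, which is accurate to nearly second order when integrated against test functions. The terminal map achieves second order in $L^1(\mu)$, and it has the exact marginal $\nu$.

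## 5 Conclusion

For discrete targets, the error of minibatch OT consists to leading order of centered fluctuations of the facets, and the flow averages them out. The batch size needed to misassign a mass at most $\delta$ is of order $\delta^{-1}$ for the generated map, against $\delta^{-2}$ for the training pairs. The junctions of the Laguerre diagram prevent any further gain in general.

**Limitations and future directions.**

- The constants depend on $\nu$. The rates describe batches that are large relative to the number of atoms, which is not the regime of current image models.
- The results concern the exact velocity, integrated exactly. In the two-atom model of Boïté et al. (2026), one Euler step still has an error of order $k^{-1/2}$. We do not determine how many steps realize the gain.
- We obtain exact orders, but not the limits of $k\operatorname{Mis}(\phi_k)$ and $k^{3/2}\operatorname{Exc}(\phi_k)$. We also do not classify the diagrams without a non-equilateral triple point.

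## A Proofs for Section 3

We first study the cell masses and the late-time flow (A.1, A.2). We then construct the moving walls and bound the flux through them (A.3, A.4). The three propositions are proved in A.5 and A.6.

Two elementary facts are used repeatedly.

*Slab bound.* Let $n,n'$ be nonparallel vectors among the $n_{ij}$. Any translate of $\varphi$ has integral at most $C$ over a hyperplane normal to $n$. Its integral over the part of that hyperplane lying in a slab of width $t$ normal to $n'$ is at most $Ct$.

*Slack bound.* If $R<1$ and $x\in C_j(\Lambda)$, then $\Delta_j(x)\leq R$. Hence, for fixed $t,p>0$,

$$\mathbb P(\Delta_Y(X)>t)+\mathbb P(R>t)\leq C\,\mathbb ER^p.\tag{2}$$

### A.1 Cell masses and bias of the facets

Let $G(\lambda)=(\mu(C_j(\lambda)))_j$, a Lipschitz function on $\mathbb R^M$. Part 2 below is known (Kitagawa et al., 2019, for compact sources; Jeon, 2026, Lemma 7). We include a short proof.

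**Lemma 8.**

1. *There is $c_0>0$ such that $\max(\Delta_i,\Delta_j,\Delta_\ell)\geq c_0$ everywhere whenever $v_i,v_j,v_\ell$ are distinct and collinear. Moreover, $\mu(g\leq r)\leq Cr^2$.*
2. *The kernel of $H$ is $\mathbb R\mathbf 1$. For $z\perp\mathbf 1$,*
$$\|G(\lambda^\star+z)-q-Hz\|\leq C\|z\|^2,\qquad\|G(\lambda^\star+z)-q\|\geq c\min(1,\|z\|).$$
3. *We have $|\mathbb E\tau_{ij}-b_{ij}|\leq C\,\mathbb ER^2$ and $\theta\leq C\,\mathbb ER^2$.*

*Proof.* (1) Suppose $v_\ell=(1-t)v_i+tv_j$ with $0<t<1$. Then $(1-t)\Delta_i+t\Delta_j-\Delta_\ell$ is constant. It is positive, as one sees at an interior point of $C_\ell^\star$. For $r<c_0$, the set $\{g\leq r\}$ is therefore covered by finitely many intersections of two nonparallel slabs of width $Cr$.

(2) Put $\lambda=\lambda^\star+z$ and $r=\|z\|$. We have

$$G_j(\lambda)-q_j=\sum_{i\neq j}\big[\mu(C_j(\lambda)\cap C_i^\star)-\mu(C_i(\lambda)\cap C_j^\star)\big].$$

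Suppose $z_j\geq z_i$, the other case being symmetric. The second set is then null. Compare the first with the prism

$$\{x-tn_{ij}:x\in C_i^\star\cap C_j^\star,\ 0\leq t\leq(z_j-z_i)/L_{ij}\}.$$

On both sets, $\Delta_i,\Delta_j\leq Cr$. A point can lie in only one of them only if a third label also has slack at most $Cr$. The two sets thus differ by a mass $O(r^2)$. The prism has mass $\gamma_{ij}(z_j-z_i)/L_{ij}+O(r^2)$, which gives the expansion.

A generic segment joining two cells avoids $\{g=0\}$, so it crosses only facets with $\gamma_{ij}>0$. The graph of $H$ is therefore connected, and $\ker H=\mathbb R\mathbf 1$.

Finally, $G$ is the gradient of the convex function $\lambda\mapsto\int\max_j(\langle x,v_j\rangle+\lambda_j)\,d\mu$. For a unit vector $e\perp\mathbf 1$, the function $t\mapsto\langle G(\lambda^\star+te)-q,e\rangle$ is thus nondecreasing. It is at least $ct$ for small $t$, which gives the lower bound.

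(3) Let $z$ be the projection of $\Lambda-\lambda^\star$ on $\mathbf 1^\perp$ if $R<1$, and $z=0$ otherwise. Then $\|G(\Lambda)-q-Hz\|\leq CR^2$. The marginal constraint reads $\mathbb EG(\Lambda)=q$, so $\|\mathbb Ez\|\leq C\,\mathbb ER^2$. This is the first bound. Taylor's formula then gives $|\mathbb E\Phi(\tau_{ij})-\Phi(b_{ij})|\leq C\,\mathbb ER^2$. Since $\tau_{ij}$ stays in a fixed compact interval, the second bound follows. ∎

### A.2 Late times

The next lemma applies to a smoothed label the Jensen argument that Liu et al. (2023) use for convex costs. Let $\eta=\min_{i\neq j}L_{ij}^2/4$.

**Lemma 9.** *For $s>0$ and Borel $\psi$ with $|\psi|\leq1$,*

$$\big|\mathbb E[\psi(W_s)\mathbf 1_{\Gamma_j}(X)]-\mathbb E[\psi(X+sY)\mathbf 1_{Y=v_j}]\big|\leq M\,\mathbb P(\Delta_Y(X)>\eta s).\tag{3}$$

*For $r>0$,*

$$\mu(\Gamma_j\cap\{\Delta_j>r\})\leq C\,\mathbb P(\Delta_Y(X)>cr).\tag{4}$$

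*Proof.* Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\eta s,\infty)$. For $u\geq s$, set

$$A_{ji}(u,w)=S_j(w)-S_i(w)-\tfrac u2(\|v_j\|^2-\|v_i\|^2),\qquad f_j=\prod_{i\neq j}\vartheta(A_{ji}).$$

Along any line $u\mapsto X+uY$, each factor is monotone. Hence $f_j$ has total variation at most $M-1$ along the line.

If $Y=v_\ell$ and $\Delta_\ell(X)\leq\eta s$, then

$$A_{\ell i}(u,X+uv_\ell)=S_\ell(X)-S_i(X)+uL_{i\ell}^2/2\geq\eta s.$$

Since $A_{j\ell}=-A_{\ell j}$, it follows that $f_j(u,X+uY)=\mathbf 1_{Y=v_j}$ for all $u\geq s$.

By Jensen's inequality and the equality of laws,

$$\mathbb E\big|\partial_uf_j+\langle\nabla f_j,m\rangle\big|(u,W_u)\leq\mathbb E\big|\partial_uf_j+\langle\nabla f_j,Y\rangle\big|(u,X+uY).$$

Also, $f_j(u,W_u)\to\mathbf 1_{\Gamma_j}(X)$, because $W_u/u\to\phi(X)$. Integrating over $u\geq s$ gives

$$\mathbb E|f_j(s,W_s)-\mathbf 1_{\Gamma_j}(X)|\leq(M-1)\,\mathbb P(\Delta_Y(X)>\eta s).$$

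On the side of the lines, $\mathbb E|f_j(s,X+sY)-\mathbf 1_{Y=v_j}|\leq\mathbb P(\Delta_Y(X)>\eta s)$. Since $W_s$ and $X+sY$ have the same law, (3) follows.

For (4), choose $K$ such that $\Delta_j$ changes by at most $Ks$ during a time $s$, along both the flow and the lines. Apply (3) with $r=(2K+\eta)s$ and $\psi=\mathbf 1\{\Delta_j>(K+\eta)s\}$. ∎

### A.3 Balanced walls

For $i\neq j$, let

$$B_{ij}(u)=\mathbb E(\Phi(\tau_{ij})-\Phi(u))_+=\int_u^\infty\varphi_1(t)\,\mathbb P(\tau_{ij}\geq t)\,dt.$$

**Lemma 10.** *There are nondecreasing Lipschitz functions $\beta_{ij}$ on $[0,\infty)$ with $\beta_{ij}(0)=\beta_{ij}^0$ and*

$$\beta_{ij}(s)+\beta_{ji}(s)=sL_{ij},\qquad B_{ij}(\beta_{ij}(s))=B_{ji}(\beta_{ji}(s)).\tag{5}$$

*The overshoot $Q_{ij}(s)=(\tau_{ij}-\beta_{ij}(s))_+$ satisfies*

$$\mathbb EQ_{ij}(s)\leq C\,\mathbb E(R-cs)_+.\tag{6}$$

*Proof.* Since $\tau_{ji}=-\tau_{ij}$, we have $\beta_{ji}^0=-\beta_{ij}^0$ and

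$$B_{ij}(\beta_{ij}^0)-B_{ji}(\beta_{ji}^0)=\mathbb E\Phi(\tau_{ij})-\Phi(\beta_{ij}^0)=0.$$

Both functions are continuous and strictly decreasing until they vanish. Lower their common value continuously to zero, and parametrize the two increasing preimages by their sum $sL_{ij}$. From then on, move both at speed $L_{ij}/2$. This gives (5). Two nondecreasing functions with sum $sL_{ij}$ are $L_{ij}$-Lipschitz.

When $Q_{ij}(s)>0$, the interval $[\beta_{ij}(s),\tau_{ij}]$ lies in a fixed compact set. Hence $c\,\mathbb EQ_{ij}\leq B_{ij}(\beta_{ij})\leq\mathbb EQ_{ij}$, and (5) makes $\mathbb EQ_{ij}$ and $\mathbb EQ_{ji}$ comparable. One of $\beta_{ij}(s)-b_{ij}$ and $\beta_{ji}(s)-b_{ji}$ is at least $sL_{ij}/2$. The corresponding overshoot is at most $(R/L_{ij}-sL_{ij}/2)_+$, which proves (6). ∎

Differentiating (5) gives, for almost every $s$,

$$\varphi_1(\beta_{ij})\,\mathbb P(\tau_{ij}\geq\beta_{ij})\,\dot\beta_{ij}=\varphi_1(\beta_{ji})\,\mathbb P(\tau_{ji}\geq\beta_{ji})\,\dot\beta_{ji}.\tag{7}$$

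We define the moving polyhedra

$$P_i(s)=\{w:\langle w-sv_i,n_{ij}\rangle\leq\beta_{ij}(s)\text{ for all }j\neq i\}.$$

They satisfy $P_i(0)=P_i$. By (5), $P_i(s)$ and $P_j(s)$ lie on opposite sides of a common hyperplane.

### A.4 The flux estimate

**Lemma 11.** *There is $\bar s\in(0,1)$, depending only on $\nu$, with the following property. Fix $i$ and let $\omega=\min(1,\Delta_i+g)$. For all $p\geq0$ and $s_0\in[0,\bar s]$,*

$$\mathbb E\big[(s_0+\omega(X))^p\,\mathbf 1\{X\in\Gamma_i,\ W_{s_0}\notin P_i(s_0)\}\big]\leq C\,\mathbb ER^{p+2}.$$

*Proof.* We choose $\bar s$ in Step 4. If $\theta>\bar s$, then $\mathbb ER^2\geq c$ by Lemma 8, and the claim is trivial. Assume $\theta\leq\bar s$.

**Step 1: Position at time $\bar s$.** We have

$$\mathbb P(Y=v_i,\ X+\bar sv_i\notin P_i(\bar s))\leq\mathbb P(R=1)+\sum_{j\neq i}\mathbb EQ_{ij}(\bar s).$$

By (2), (3) and (6), the event $\{X\in\Gamma_i,\ W_{\bar s}\notin P_i(\bar s)\}$ therefore has probability at most $C\,\mathbb ER^{p+2}$. The weight $(s_0+\omega)^p$ is bounded. It thus suffices to treat the entrance event

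$$\mathcal E=\{W_{s_0}\notin P_i(s_0),\ W_{\bar s}\in P_i(\bar s)\}.$$

**Step 2: Entrance is bounded by flux.** Let $h_j(s,w)=\langle w-sv_i,n_{ij}\rangle-\beta_{ij}(s)$ and $h=\max_{j\neq i}h_j$. The faces of $P_i(s)$ are $F_j(s)=\{h_j=0,\ h\leq0\}$.

On $\mathcal E$, for all small $\delta>0$, the Lipschitz function $s\mapsto h(s,W_s)$ crosses $(0,\delta)$. Hence

$$1\leq\sum_{j\neq i}\frac1\delta\int_{s_0}^{\bar s}\mathbf 1\{0<h_j=h<\delta\}(s,W_s)\,\Big|\frac d{ds}h_j(s,W_s)\Big|\,ds.$$

For $s\geq s_0$, we have $s_0+\omega(X)\leq C(s+\omega(W_s))$, since $\omega$ is Lipschitz. The density of $W_s$ is $\sum_\ell\rho_\ell$. By (1), its product with the derivative of $h_j$ along the flow is

$$J_j(s,w)=\sum_\ell\rho_\ell(s,w)\,u_\ell,\qquad u_\ell=\langle v_\ell-v_i,n_{ij}\rangle-\dot\beta_{ij}(s).$$

Multiply by the weight, take expectations, and let $\delta\to0$. On the left we use Fatou's lemma. On the right, $J_j$ is continuous in $w$ and has a Gaussian bound uniform in $s\leq\bar s$. We obtain

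$$\mathbb E[(s_0+\omega(X))^p\mathbf 1_{\mathcal E}]\leq C\sum_{j\neq i}\int_0^{\bar s}\int_{F_j(s)}(s+\omega(w))^p\,|J_j(s,w)|\,d\mathcal H^{d-1}(w)\,ds.\tag{8}$$

**Step 3: The two-label flux cancels.** Fix $j$ and $w\in F_j(s)$, and write $x_\ell=w-sv_\ell$. Then $J_j=\mathbb Ef$, where the expectation is over $\Lambda$ and

$$f=\sum_\ell\varphi(x_\ell)\,\mathbf 1\{x_\ell\in C_\ell(\Lambda)\}\,u_\ell.$$

By (5), we have $u_i=-\dot\beta_{ij}$, $u_j=\dot\beta_{ji}$, $\langle x_i,n_{ij}\rangle=\beta_{ij}$ and $\langle x_j,n_{ji}\rangle=\beta_{ji}$. Moreover, $x_i$ and $x_j$ have the same component orthogonal to $n_{ij}$. So (7) says that

$$\tilde f=-\varphi(x_i)\,\mathbf 1\{\tau_{ij}\geq\beta_{ij}\}\,\dot\beta_{ij}+\varphi(x_j)\,\mathbf 1\{\tau_{ji}\geq\beta_{ji}\}\,\dot\beta_{ji}$$

has mean zero. Hence $|J_j|\leq\mathbb E|f-\tilde f|$.

The event $\{R>\bar s\}$ contributes at most $C\,\mathbb P(R>\bar s)$ to (8), by the slab bound. This is acceptable by (2).

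Now suppose $R\leq\bar s$. If $x_i\in C_i(\Lambda)$, then $\tau_{ij}\geq\beta_{ij}$. Conversely, if $\tau_{ij}\geq\beta_{ij}$ but $x_i\notin C_i(\Lambda)$, then $x_i$ lies in the cell of a third label. The same holds with $i$ and $j$ exchanged. Also, $\dot\beta_{ij}\mathbf 1\{\tau_{ij}\geq\beta_{ij}\}=|\dot Q_{ij}|$ for almost every $s$. Therefore

$$|f-\tilde f|\leq\sum_{\ell\neq i,j}\Big[|\dot Q_{ij}|\,(\varphi\mathbf 1_{C_\ell(\Lambda)})(x_i)+|\dot Q_{ji}|\,(\varphi\mathbf 1_{C_\ell(\Lambda)})(x_j)+C\,(\varphi\mathbf 1_{C_\ell(\Lambda)})(x_\ell)\Big].\tag{9}$$

**Step 4: Integration over a face.** Put $\Theta(s)=s+\theta+R\leq3\bar s$. On $F_j(s)$, we have $\Delta_i(w),\Delta_j(w)\leq C(s+\theta)$. If a term of (9) with index $\ell$ is nonzero, the slack bound gives $\Delta_\ell(w)\leq R+Cs$. Thus

$$\max(\Delta_i,\Delta_j,\Delta_\ell)(w)\leq K\Theta,$$

where $K$ depends only on $\nu$. Choose $\bar s$ so that $3K\bar s<c_0$. By Lemma 8(1), $n_{i\ell}$ is then not parallel to $n_{ij}$. We also have $s+\omega(w)\leq C\Theta$.

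In the first two terms of (9), $w$ is confined to the slab $|S_\ell-S_i|\leq K\Theta$, which is normal to $n_{i\ell}$. In the third, the conditions $w\in P_i(s)$ and $x_\ell\in C_\ell(\Lambda)$ give

$$\beta_{\ell i}(s)\leq\langle x_\ell,n_{\ell i}\rangle\leq\tau_{\ell i},$$

which is a slab of width $Q_{\ell i}(s)$. By the slab bound,

$$\int_{F_j(s)}(s+\omega)^p\,|f-\tilde f|\,d\mathcal H^{d-1}\leq C\sum_{a\neq b}\big(\Theta^{p+1}|\dot Q_{ab}|+\Theta^pQ_{ab}\big).$$

**Step 5: Integration in time.** Each $Q=Q_{ab}$ is nonincreasing, and $Q(0)\leq C\Theta(0)$. Integration by parts gives

$$\int_0^{\bar s}\Theta^{p+1}|\dot Q|\,ds\leq C\Theta(0)^{p+2}+(p+1)\int_0^{\bar s}\Theta^pQ\,ds.$$

Splitting the last integral at $s=\Theta(0)$ gives

$$\int_0^{\bar s}\Theta^pQ\,ds\leq C\Theta(0)^{p+2}+C\int_0^\infty s^pQ(s)\,ds.$$

By Lemma 8(3), $\mathbb E\Theta(0)^{p+2}\leq C\,\mathbb ER^{p+2}$. By (6), $\int_0^\infty s^p\,\mathbb EQ(s)\,ds\leq C\,\mathbb ER^{p+2}$. Substituting in (8) proves the lemma. ∎

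### A.5 Rates and shape of the cells (Propositions 2 and 3)

*Proof of Proposition 3.* The bound on $\theta$ is Lemma 8(3). Lemma 11 with $s_0=0$ bounds the integral over $\Gamma_i\setminus P_i$. The $P_i$ overlap only in null sets. Hence $P_i\setminus\Gamma_i$ is contained in $\bigcup_{j\neq i}(\Gamma_j\setminus P_j)$ up to a null set, and the same bound applies. ∎

*Proof of Proposition 2.* (1) Condition on $\Lambda$. Misassigned points with slack at most $t$ lie in finitely many slabs of width $Ct$. If $R<1$, all slacks are at most $R$, which gives the conditional upper bounds $CR$ and $CR^2$. If $R=1$, these bounds are trivial.

Conversely, the misassigned mass is at least $\frac12\|G(\Lambda)-q\|_1\geq cR$. This follows from Lemma 8(2), or directly if some $\Lambda_j=-\infty$. For a small enough $c'$, at least half of that mass has slack above $c'R$. Taking expectations gives the four bounds.

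(2) We have $\mu(P_j\setminus C_j^\star)\leq C\theta$. With Proposition 3 for $p=0$,

$$\operatorname{Mis}(\phi)\leq\sum_j\big[\mu(\Gamma_j\setminus P_j)+\mu(P_j\setminus C_j^\star)\big]\leq C\,\mathbb ER^2.$$

For the cost, write

$$\int_{\Gamma_j}\Delta_j\,d\mu\leq\int_{P_j}\Delta_j\,d\mu+\int_{\Gamma_j\setminus P_j}\min(1,\Delta_j)\,d\mu+\int_{\Gamma_j}(\Delta_j-1)_+\,d\mu.$$

The first term is at most $C\theta^2\leq C\,\mathbb ER^3$. The second is at most $C\,\mathbb ER^3$, by Lemma 11 with $p=1$ and $s_0=0$. By (4), the third is at most

$$C\,\mathbb E[\Delta_Y(X)\mathbf 1_{\Delta_Y(X)>c}]\leq C\,\mathbb E[(1+\|X\|)\mathbf 1_{R>c}]\leq C\,\mathbb ER^3,$$

where we take $c<1$ and use the independence of $X$ and $\Lambda$. ∎

### A.6 Triple points (Proposition 4)

**Local coordinates.** Let $V$ be the plane spanned by $n_{12}$ and $n_{13}$. Write $x=x_0+y+y'$ with $y\in V$ and $y'\perp V$. Take $U=\{\|y\|<r,\ \|y'\|<r\}$, with $r$ so small that all labels other than $1,2,3$ have slack at least $c$ on $\overline U$. On $U$, we have $g\asymp\|y\|$, and $C_i^\star$ is described by

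$$y\in K_i=\{y\in V:\langle y,n_{ij}\rangle\leq0\text{ for }j\leq3,\ j\neq i\}.$$

There is a unique random $\zeta\in V$ with $\langle\zeta,n_{ij}\rangle=\tau_{ij}-b_{ij}$ for all distinct $i,j\leq3$. When $R$ is small, $C_i(\Lambda)$ is described on $U$ by $y-\zeta\in K_i$.

*Proof of Proposition 4.* We take $j=1$. We may assume that $\theta$ is small, since otherwise $\mathbb ER^3\geq c$.

**Step 1: An adapted test function.** Let $\mathcal N$ be positive, smooth and 1-homogeneous on $V\setminus\{0\}$. Choose it equal to $\langle y,t\rangle$ in a conic neighborhood of each of the three rays $K_i\cap K_\ell=\mathbb R_+t$. Let $\psi$ be a smooth cutoff of $\mathcal N$, equal to $1$ near $0$ and compactly supported in $\{\|y\|<r\}$.

Replacing $\chi$ by $\chi(x_0+y')\psi(y)$ leaves it unchanged on $\mathcal J$, and changes it by at most $C\min(g,1)$ elsewhere. By Proposition 3 with $p=1$, this costs $O(\mathbb ER^3)$.

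After this replacement, $\chi$ is constant in the direction $n_{i\ell}$ near $C_i^\star\cap C_\ell^\star$, for every pair $i\neq\ell$. By compactness, there is $\delta>0$ such that

$$\langle\nabla\chi(x),v_\ell-v_1\rangle=0\quad\text{whenever }\Delta_1(x)\leq\delta\text{ and }\Delta_\ell(x)\leq\delta.\tag{10}$$

**Step 2: The flow preserves its integral.** Let $\widetilde W_s=W_s-sv_1$. Fix $s_1>0$ such that a displacement of length $s_1\max L_{i\ell}$ changes every slack by at most $\delta/2$. Then

$$\frac d{ds}\chi(\widetilde W_s)=\sum_\ell\frac{\rho_\ell}{\sum_i\rho_i}(s,W_s)\,\langle\nabla\chi(\widetilde W_s),v_\ell-v_1\rangle.$$

Suppose that $\Delta_1(X)\leq\delta/2$ and $s\leq s_1$. By (10), only labels with $\Delta_\ell(\widetilde W_s)>\delta$ contribute. Their total posterior weight has expectation

$$\mathbb P\big(\Delta_Y(X+s(Y-v_1))>\delta\big)\leq\mathbb P(\Delta_Y(X)>\delta/2)=O(\mathbb ER^3).$$

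By (2) and (4), the set $\Gamma_1\cap\{\Delta_1>\delta/2\}$ also has mass $O(\mathbb ER^3)$. Using (3) at time $s_1$, we get

$$\int_{\Gamma_1}\chi\,d\mu=\mathbb E[\chi(\widetilde W_{s_1})\mathbf 1_{\Gamma_1}(X)]+O(\mathbb ER^3)=\int\chi a_1\,d\mu+O(\mathbb ER^3).$$

**Step 3: Taylor expansion.** Define the smooth function

$$I(u_2,u_3)=\int\chi\,\mathbf 1\{\langle x,n_{12}\rangle\leq u_2,\ \langle x,n_{13}\rangle\leq u_3\}\,d\mu.$$

Then $\int_{P_1}\chi\,d\mu=I(\beta_{12}^0,\beta_{13}^0)$ and $\int\chi a_1\,d\mu=\mathbb EI(\tau_{12},\tau_{13})+O(\mathbb ER^3)$. Expanding $\Phi(\beta_{1\ell}^0)=\mathbb E\Phi(\tau_{1\ell})$ and using $\theta^2=O(\mathbb ER^3)$ gives

$$\beta_{1\ell}^0=\mathbb E\tau_{1\ell}-\tfrac12b_{1\ell}\sigma_{1\ell}^2+O(\mathbb ER^3).$$

Let $\Sigma=\mathbb E\zeta\zeta^\top$. With the partial derivatives of $I$ taken at $(b_{12},b_{13})$, we obtain

$$\int\chi(a_1-\mathbf 1_{P_1})\,d\mu=\frac12\sum_{\ell=2,3}(I_{\ell\ell}+b_{1\ell}I_\ell)\,\sigma_{1\ell}^2+I_{23}\,n_{12}^\top\Sigma n_{13}+O(\mathbb ER^3).$$

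Let $m_\chi=\int_{\mathcal J}\chi\varphi\,d\mathcal H^{d-2}$. The angle between $n_{12}$ and $n_{13}$ is $\alpha_1$, so $I_{23}=m_\chi/\sin\alpha_1$.

Next, $I_2$ is the integral of $\chi\varphi$ over the facet $C_1^\star\cap C_2^\star$. Translating this facet along $n_{12}$ moves $(u_2,u_3)$ in the direction $(1,\cos\alpha_1)$. On the facet, the derivative of $\chi$ in that direction is $0$ and the derivative of $\varphi$ is $-b_{12}\varphi$. Hence

$$I_{22}+\cos\alpha_1\,I_{23}=-b_{12}I_2,$$

and the same holds with $2$ and $3$ exchanged. The main term of the expansion is therefore $m_\chi$ times

$$\frac{n_{12}^\top\Sigma n_{13}-\frac12(\sigma_{12}^2+\sigma_{13}^2)\cos\alpha_1}{\sin\alpha_1}.\tag{11}$$

**Step 4: Identification of the coefficient.** Equip $V$ with the inner product $\mathrm{Id}+t\Sigma$. The sides of the triangle become $L_{i\ell}(1+t\sigma_{i\ell}^2)^{1/2}$, and

$$\cos\alpha_1(t)=\frac{\cos\alpha_1+t\,n_{12}^\top\Sigma n_{13}}{\sqrt{(1+t\sigma_{12}^2)(1+t\sigma_{13}^2)}}.$$

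So (11) equals $-\alpha_1'(0)$. Differentiating the law of cosines gives $-\alpha_1'(0)=\kappa_1$.

The sum of the angles is constant, so $\sum_j\kappa_j=0$. If all $\kappa_j$ vanish, the law of sines shows that the ratios of the sides are stationary at $t=0$. This means that the three widths agree. The converse is immediate from the definition of $\kappa_j$. ∎

## B Proofs for Section 4

We first prove the representation of $\overline\pi_k$ (B.1). The lower bound then has two cases, according to whether the three limiting widths at the triple point differ (B.2) or agree (B.3). The proofs are assembled in B.4.

### B.1 Leave-one-out weights (Lemma 5)

**Representation.** Let $X_1,\dots,X_k$ be the source batch, and let $N=(N_1,\dots,N_M)$ count the atoms in the target batch. For a count vector $N'$ with sum $k-1$, let $\operatorname{val}(N')$ be the maximum of $\sum_{r=2}^k\langle X_r,v_{J(r)}\rangle$ over labelings $J$ with counts $N'$. Set

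$$\Lambda_j=\operatorname{val}(N-e_j)\ \text{ if }N_j\geq1,\qquad\Lambda_j=-\infty\ \text{ otherwise}.$$

The vector $\Lambda$ is independent of $X_1$. An optimal matching assigns to $X_1$ an atom that maximizes $\langle X_1,v_j\rangle+\Lambda_j$. The optimal labeling is almost surely unique, so by exchangeability this pair has law $\overline\pi_k$.

Let $\overline X$ be the mean of $X_2,\dots,X_k$, and let $\Lambda^c$ be computed from the centered points $X_r-\overline X$. Then $\Lambda_j=\Lambda_j^c-\langle\overline X,v_j\rangle$, up to a term that does not depend on $j$. Moreover, $\overline X\sim\mathcal N(0,I_d/(k-1))$ is independent of $\Lambda^c$. Thus

$$a_j(x)=\mathbb P(x-\overline X\in C_j(\Lambda^c))$$

is a Gaussian convolution of a function with values in $[q_j^k,1]$. It is therefore smooth and positive. Lipschitz continuity was first proved by Boïté et al. (2026), and Zhang (2027) uses the independence of the batch mean to obtain a score formula.

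**Comparison with dual solutions.** Suppose that all $N_j\geq1$. For all $\lambda$ and $N'$,

$$\operatorname{val}(N')\leq\sum_{r\geq2}\max_\ell(\langle X_r,v_\ell\rangle+\lambda_\ell)-\langle N',\lambda\rangle.$$

By linear programming duality, some $\lambda^{(j)}$ gives equality for $N'=N-e_j$. We normalize it so that $\lambda^{(j)}-\lambda^\star\perp\mathbf 1$. Inserting $\lambda^{(i)}$ and $\lambda^{(j)}$ in the inequality yields

$$\lambda_i^{(i)}-\lambda_j^{(i)}\leq\Lambda_i-\Lambda_j\leq\lambda_i^{(j)}-\lambda_j^{(j)}.\tag{12}$$

Let $\widehat\mu$ be the empirical measure of $X_2,\dots,X_k$. An optimal labeling for $N-e_j$ places each point in its cell for $\lambda^{(j)}$. Almost surely, no two points have the same projection on any $n_{ab}$, so at most $\binom M2$ points lie in several cells. Hence

$$G_\ell(\lambda^{(j)})-q_\ell=(N_\ell/k-q_\ell)-(\widehat\mu-\mu)(C_\ell(\lambda^{(j)}))+O(1/k).\tag{13}$$

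**Moments and limit law.** Laguerre cells are intersections of $M-1$ half-spaces, so they form a VC class. Such a class is Donsker, and all moments of the supremum of its empirical process are bounded (van der Vaart and Wellner, 1996, Sections 2.5, 2.6 and 2.14). Consequently,

$$D_k=\max_\ell\sup_\lambda|(\widehat\mu-\mu)(C_\ell(\lambda))|+\|N/k-q\|+1/k$$

satisfies $\mathbb ED_k^p\leq Ck^{-p/2}$.

By (12), (13) and Lemma 8(2), we have $R\leq CD_k$. This also holds if some $N_j=0$, since then $D_k\geq q_j$. Thus $\mathbb ER^p\leq Ck^{-p/2}$.

The same argument shows that $\lambda^{(j)}-\lambda^\star=O_{\mathbb P}(k^{-1/2})$. By asymptotic equicontinuity, replacing $C_\ell(\lambda^{(j)})$ by $C_\ell^\star$ in (13) costs $o_{\mathbb P}(k^{-1/2})$. Lemma 8(2) then gives, for every $j$,

$$\sqrt k\,(\lambda^{(j)}-\lambda^\star)=H^+\sqrt k\,\big(N_\ell/k-\widehat\mu(C_\ell^\star)\big)_\ell+o_{\mathbb P}(1).$$

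The main term does not depend on $j$. It converges in law to $Z$, by the central limit theorem for two independent multinomial vectors. Together with (12), this proves the stated limit.

The moment bounds give uniform integrability. The covariance of $Z$ is positive definite on $\mathbf 1^\perp$, so $\overline\sigma_{ij}>0$. Since $R\geq L_{ij}|\tau_{ij}-b_{ij}|$, we also get $\mathbb ER^p\geq ck^{-p/2}$ for large $k$. ∎

### B.2 Lower bound for unequal widths

**Lemma 12.** *Consider random Laguerre couplings indexed by $\epsilon\to0$, with $\mathbb ER^3=O(\epsilon^3)$. Suppose that at some triple point the three ratios $\sigma_{ij}/\epsilon$ converge to limits that are not all equal. Then $\operatorname{Mis}(\phi)\geq c\epsilon^2$ and $\operatorname{Exc}(\phi)\geq c\epsilon^3$ for small $\epsilon$.*

*Proof.* The constants here may depend on the family. The limits of $\kappa_j/\epsilon^2$ sum to zero and are not all zero, so one of them is positive. For this $j$, apply Proposition 4 with $0\leq\chi\leq1$ and $\chi(x_0)=1$. The set $\mathcal A=(U\cap\Gamma_j)\setminus P_j$ then has mass at least $c_1\epsilon^2$.

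By Proposition 3 with $p=1$, the part of $\mathcal A$ where $g>D\epsilon$ has mass at most $C\epsilon^2/D$. Fix $D$ so that this is at most $c_1\epsilon^2/3$. On the rest of $\mathcal A$, we have $\|y\|\leq CD\epsilon$.

For small $\epsilon$, a point of $U\setminus P_j$ with $\Delta_j\leq\delta\epsilon$ satisfies

$$b_{ji}-\theta<\langle x,n_{ji}\rangle\leq b_{ji}+C\delta\epsilon$$

for some $i\leq3$. Such points with $\|y\|\leq CD\epsilon$ have mass at most $CD\epsilon(\delta\epsilon+\theta)$. Since $\theta=O(\epsilon^2)$, this is at most $c_1\epsilon^2/3$ for a small fixed $\delta$ and all small $\epsilon$.

A mass of at least $c_1\epsilon^2/3$ thus lies in $\Gamma_j$ and has $\Delta_j>\delta\epsilon$. Both bounds follow. ∎

### B.3 Lower bound for equal widths

When the widths agree, the net mass in Proposition 4 vanishes, so we study the flow near the junction directly.

Replacing every atom $v$ by $t(v-v_0)$, with $t>0$, changes neither the batch labels nor the optimal cells. It replaces $W_s$ by $W_{ts}-tsv_0$, so it also preserves the FM cells. We may thus assume that, in orthonormal coordinates of $V$,

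$$v_1=(-1,0),\qquad v_2=(1,0),\qquad v_3=(\xi,h),\quad h>0.$$

A non-equilateral triangle either has two unequal non-obtuse angles or is obtuse and isosceles. After relabeling, we are therefore in one of two cases:

$$\text{(a) }\ 0<\xi\leq1,\qquad\qquad\text{(b) }\ \xi=0\text{ and }h<1.$$

With $Z$ a standard Gaussian vector in $V$, consider the planar flow

$$\dot w=\frac{\sum_{j\leq3}r_jv_j}{r},\qquad r_j(s,w)=\mathbb P(w-sv_j-Z\in K_j),\qquad r=r_1+r_2+r_3.\tag{14}$$

**Lemma 13.** *There are a closed disc $\mathcal D\subset\operatorname{int}K_2$, a label $i\in\{1,3\}$ and a time $s_*$ such that every solution of (14) starting in $\mathcal D$ satisfies*

$$\langle w(s)-sv_2,n_{2i}\rangle>sL_{2i}/2\quad\text{for all }s\geq s_*.$$

*Proof.* Write $w=(w_1,w_2)$. Set $c_1=h/(1+\xi)$ and $c_2=h/(1-\xi)$, allowing $c_2=\infty$. The cone $K_3$ is $\{z_2>0,\ -c_1z_2\leq z_1\leq c_2z_2\}$ up to a null set. The cones $K_1$ and $K_2$ are the left and right halves of its complement. Hence

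$$r_1=\Phi(-w_1-s)-\delta_1,\qquad r_2=\Phi(w_1-s)-\delta_2,$$

where

$$\delta_1=\int_0^\infty\varphi_1(z-w_2)\int_0^{c_1z}\varphi_1(s+w_1+t)\,dt\,dz,\qquad\delta_2=\int_0^\infty\varphi_1(z-w_2)\int_0^{c_2z}\varphi_1(s-w_1+t)\,dt\,dz.$$

**Case (b).** In the region $|w_1|\leq1$, $-2\leq w_2\leq sh$, we have

$$r_1+r_2\leq2\Phi(1-s),\qquad r_3\geq c\,e^{-(sh+C)^2/2}.$$

Since $h<1$, this gives $\|\dot w-v_3\|\leq Ce^{-cs^2}$ in that region. Choose $s_1$ with $\int_{s_1}^\infty Ce^{-cs^2}ds<1/2$.

Trajectories that start near $(0,-1)$ always satisfy $-2\leq w_2\leq sh$. The line $w_1=0$ is invariant by symmetry. By continuous dependence, those that start close enough satisfy $|w_1|\leq1/2$ up to time $s_1$. They then stay in the region forever, and $w(s)-sv_3$ is uniformly bounded. Every neighborhood of $(0,-1)$ contains a disc inside $K_2$, so the claim holds with $i=3$.

**Case (a).** We take $i=1$, so we must show that $w_1(s)<0$ for large $s$. Define

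$$\Psi(D)=\int_0^\infty z\,\varphi_1(D+z)\,dz\ \text{ if }\xi<1,\qquad\Psi(D)=\Phi(-D)\ \text{ if }\xi=1.$$

In both cases, $\Psi(D+u)\leq e^{-Du}\Psi(D)$ for $D,u\geq0$, and $\Psi(D-D^{-2})\sim\Psi(D)$ as $D\to\infty$.

Start from $w(0)=(x,-D)$, with $D$ large and $0\leq x\leq\Psi(D)/D$. All estimates below are uniform in $x$. The coordinate $w_2$ is nondecreasing. Let $s^\dagger$ be the time at which it reaches $-D+D^{-2}$.

*Step 1: A mass coordinate.* Let

$$\bar r(s,w_1)=\Phi(w_1-s)+\Phi(-w_1-s),\qquad\bar m=\frac{\Phi(w_1-s)-\Phi(-w_1-s)}{\bar r},\qquad\mathcal M(s)=\int_0^{w_1(s)}\bar r(s,t)\,dt.$$

Then $\mathcal M$ has the sign of $w_1$, and $\mathcal M(0)=x$. Since $\partial_s\int_0^{w_1}\bar r\,dt=-\bar r\,\bar m$ at fixed $w_1$, we have

$$\dot{\mathcal M}=\bar r\,(\dot w_1-\bar m)=\frac{\bar r}{r}\big[\delta_1(1+\bar m)-\delta_2(1-\bar m)+r_3(\xi-\bar m)\big].\tag{15}$$

*Step 2: Bounds before $s^\dagger$.* We have $\delta_1+\delta_2\leq\Phi(w_2)\,\bar r$, so $r\geq\bar r/2$. We also have

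$$r_3\leq C\Psi(sh-w_2)\leq C\Psi(D)\,e^{-(D-1)hs}.\tag{16}$$

If $w_1\geq-s/2$, then $\delta_1\leq C\Psi(D)e^{-s^2/8}$. If $w_1<-s/2$, then $\delta_1\leq C\Psi(D)$ and

$$1+\bar m\leq2\Phi(-3s/2)/\Phi(-s/2)\leq2e^{-s^2}.$$

The term with $\delta_2$ is bounded in the same way. Hence, for $s<s^\dagger$,

$$|\dot{\mathcal M}|\leq C\Psi(D)\big(e^{-s^2/8}+e^{-(D-1)hs}\big).\tag{17}$$

*Step 3: Bounded times.* Fix $s_*>0$ and let $D\to\infty$. On $[0,s_*]$, we have $\bar r\geq\Phi(-s_*)$. By (16) and (17), both $w_1$ and $w_2+D$ are $O(\Psi(D))$ there. In particular, $s^\dagger>s_*$, $\bar m\to0$ and $\bar r/r\to1$.

For fixed $s>0$, we have $r_3=o(\Psi(D))$. The formulas for $\delta_1$ and $\delta_2$, whose integrals concentrate at $z=0$, give

$$\frac{\delta_2-\delta_1}{\Psi(D)}\longrightarrow\gamma(s)=\begin{cases}(c_2-c_1)\,\varphi_1(s)&\text{if }\xi<1,\\ \Phi(-s)&\text{if }\xi=1.\end{cases}$$

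This limit is positive because $\xi>0$. By (15), (17) and dominated convergence,

$$\mathcal M(s_*)/\Psi(D)\longrightarrow-\int_0^{s_*}\gamma(s)\,ds.$$

Now choose $s_*$ so large that the integral of $Ce^{-s^2/8}$ over $[s_*,\infty)$ is less than $\frac12\int_0^{s_*}\gamma$. The second term of (17) contributes only $O(\Psi(D)/D)$. For all large $D$, we obtain

$$\mathcal M(s)\leq-c\,\Psi(D)\quad\text{on }[s_*,s^\dagger).\tag{18}$$

*Step 4: All times.* Since $|w_1|\leq1+s$,

$$|\mathcal M|\leq2|w_1|\,\Phi(|w_1|-s)\leq2(1+s)\,\bar r.$$

With (16) and (18), this gives, on $[s_*,s^\dagger)$,

$$\dot w_2=hr_3/r\leq C(1+s)\,e^{-(D-1)hs}.$$

The integral of the right side over $[s_*,\infty)$ is $o(D^{-2})$. Hence $s^\dagger=\infty$ for large $D$, and (18) shows that $w_1(s)<0$ for all $s\geq s_*$.

The starting points $(x,-D)$ with $D$ large and $0<x<\Psi(D)/D$ form a nonempty open subset of $K_2$. Any closed disc in it will do. ∎

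**Transfer to finite batches.** Suppose that $\overline\sigma_{12}=\overline\sigma_{13}=\overline\sigma_{23}=\overline\sigma$, and set $\epsilon=\overline\sigma/\sqrt k$. By Lemma 5, $\zeta/\epsilon$ converges in law to a centered Gaussian vector in $V$. This vector has unit variance in three pairwise nonparallel directions, so it is standard.

Consider the starting set

$$\mathcal B_k=\{x_0+\epsilon y+y':y\in\mathcal D,\ y'\perp V,\ \|y'\|\leq r'\},$$

for a small fixed $r'>0$. It has mass at least $c_2'\epsilon^2$ for some $c_2'>0$. On it, every label other than $2$ has slack at least $c\epsilon$.

The rescaled trajectory $(W_{\epsilon s}-x_0-y')/\epsilon$ follows the field $m(\epsilon s,x_0+y'+\epsilon w)$. After division by $\varphi(x_0+y')$, the weights of this field converge to $r_1,r_2,r_3$, evaluated at the projection of $w$ on $V$. The weights of the other labels converge to $0$. The convergence is locally uniform in $(s,w)$ and uniform in $y'$, because the boundaries of the cones are null for $Z$. The limit field is smooth and bounded. By Grönwall's lemma, the rescaled trajectories from $\mathcal B_k$ converge uniformly on bounded time intervals to the solutions of (14).

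The walls converge as well. By Lemma 5, both $B_{2i}(b_{2i}+\epsilon u)/\epsilon$ and $B_{i2}(b_{i2}+\epsilon u)/\epsilon$ converge locally uniformly to

$$\varphi_1(b_{2i})\int_u^\infty\Phi(-t)\,dt,$$

which is strictly decreasing in $u$. Together with (5) and $\theta=O(\epsilon^2)$, this gives

$$\big(\beta_{2i}(\epsilon s)-b_{2i}\big)/\epsilon\longrightarrow sL_{2i}/2.$$

Fix $s\geq s_*$. By Lemma 13 and the compactness of $\mathcal D$, for large $k$ every trajectory from $\mathcal B_k$ lies outside $P_2(\epsilon s)$ at time $\epsilon s$. Lemma 11 with $p=1$ and $s_0=\epsilon s$ then gives

$$\mu(\mathcal B_k\cap\Gamma_2)\leq\frac{C\,\mathbb ER^3}{\epsilon s}\leq\frac{C\epsilon^2}{s},$$

where $C$ does not depend on $s$. Choose $s$ so that this is at most $c_2'\epsilon^2/2$. At least half of the mass $c_2'\epsilon^2$ is then misassigned, with slack at least $c\epsilon$. Therefore

$$\operatorname{Mis}(\phi_k)\geq c\,k^{-1},\qquad\operatorname{Exc}(\phi_k)\geq c\,k^{-3/2}.\tag{19}$$

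### B.4 Exact rates (Proposition 6 and Corollary 7)

*Proof of Proposition 6.* Parts 1 and 2 follow from Proposition 2 and Lemma 5. For part 3, consider the three limits $\overline\sigma_{ij}$ at the given triple point. If they are not all equal, apply Lemma 12 with $\epsilon=k^{-1/2}$. If they are equal, use (19). ∎

*Proof of Corollary 7.* The assignment probabilities of $\pi^\varepsilon$ are proportional to $\exp((\langle x,v_j\rangle+\lambda_j^\varepsilon)/\varepsilon)$ for some $\lambda^\varepsilon$. We normalize it so that $\lambda^\varepsilon-\lambda^\star\perp\mathbf 1$. By the Gumbel representation of the softmax (McFadden, 1974), $\pi^\varepsilon$ is a random Laguerre coupling with $\Lambda_j=\lambda_j^\varepsilon+\varepsilon\mathsf G_j$, where the $\mathsf G_j$ are independent standard Gumbel variables.

Since $G$ is Lipschitz and $\mathbb EG(\Lambda)=q$, we have $\|G(\lambda^\varepsilon)-q\|\leq C\varepsilon$. Lemma 8(2) gives $\lambda^\varepsilon-\lambda^\star=O(\varepsilon)$. Hence $\mathbb ER^p=O(\varepsilon^p)$, and Proposition 2 gives the upper bounds.

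By Lemma 8(3), $\mathbb E\tau_{ij}-b_{ij}=O(\varepsilon^2)$. Since $\mathsf G_i-\mathsf G_j$ has variance $\pi^2/3$,

$$\sigma_{ij}^2\sim\frac{\pi^2\varepsilon^2}{3L_{ij}^2}.$$

At a non-equilateral triple point, the three limiting widths are not all equal, so Lemma 12 applies. ∎

**Existence of triple points.** The sets of labels that are simultaneously optimal at some point are the faces of the regular subdivision of the atoms induced by $\lambda^\star$. If the atoms are not collinear, this subdivision has a two-dimensional face. That face gives a triple point unless it contains at least four atoms, which are then coplanar.

A tie among four coplanar atoms forces $\lambda^\star$ into one of finitely many hyperplanes of $\mathbb R^M/\mathbb R\mathbf 1$. Since $G$ is Lipschitz, the corresponding weight vectors $q$ form a null set. This proves the genericity statements of Section 4.2.

**Cases where the flow is optimal.** Suppose that the atoms lie on a line with direction $n$. Then $m(s,w)$ depends on $w$ only through $\langle w,n\rangle$, and the flow preserves the order of this coordinate. So $\phi_k$ is a monotone transport map, and it equals $T^\star$.

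Suppose instead that $\nu$ is uniform on an equilateral triangle, which we may center at the origin. The velocity is equivariant under the three reflections of the triangle, so the three bisecting hyperplanes are invariant under the flow. Each trajectory stays in its initial cell, and again $\phi_k=T^\star$.
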